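\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Far}{\mathrm{Far}}
\newcommand{\Mid}{\mathrm{Mid}}
\newcommand{\Near}{\mathrm{Near}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Decentralised Learning without a Common Parameterisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares regression on a network of agents who sample from the same distribution but each use their own kernel or feature map. Parameters can then no longer be averaged, and models can only be compared on unlabelled inputs seen by neighbouring agents. Under source and capacity assumptions we determine the minimax risk of every agent on every graph, up to universal constants. If each agent is given a length equal to the approximation error of its features, then an agent aiming for risk $\delta$ can exploit the samples held within distance of order $\delta$, and in the worst case no others. For $n$ agents with $m$ samples and $M$ Random Features each, we also find the dependence on $M$ and on the number of shared inputs, up to one logarithm on graphs of bounded degree. Whereas $\sqrt{nm}$ common features are known to give the rate of the pooled data on any topology, the number of private features needed is about $\sqrt n$ times larger on a grid and $n$ times larger on a cycle, however large $m$ is. The upper bounds are attained by single-pass Stochastic Gradient Descent with an exchange of predictions. The lower bounds allow unlimited communication and computation.
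\end{abstract}

\section{Introduction}

In decentralised learning, agents in a network each hold a few samples and talk only to their neighbours. Each hopes to predict as well as a single machine holding all of the data. The basic operation is to average parameters with the neighbours, which presupposes that a parameter vector means the same thing to everybody. For kernel methods this is not automatic, since each agent naturally expands its estimator over its own inputs.

Richards, Rebeschini and Rosasco \cite{RRR} resolved this difficulty by giving all agents the same Random Features \cite{RahimiRecht,RudiRosasco}. Building on \cite{RR}, they proved that $n$ agents with $m$ samples each reach the optimal risk $(nm)^{-1/2}$ with $\sqrt{nm}$ features and $\sqrt{nm}$ iterations of Distributed Gradient Descent, once $m$ is large enough. Neither number depends on the topology. Shared features remain a standard device, see for instance \cite{CWLZ}.

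Two kinds of homogeneity enter this conclusion: the agents have the same distribution, and they have the same model. The second fails when agents have different sensors, pre-trained representations or memory budgets. The usual remedy is to make neighbours agree on \emph{predictions} at some inputs that both can evaluate \cite{Predd,Forero,Koppel,Yang}. It was pointed out in \cite{RRR} that the statistical cost of such schemes was not understood. Afonin and Karimireddy \cite{AK} later asked for a protocol that needs neither a common model nor public data, and showed that repeated distillation between two kernel models can degrade to the zero function. The strongest guarantee we know for distillation is the nearly minimax rate of Park, Hong and Hwang \cite{PHH}, which uses a server, a public data set and a single kernel for all agents.\footnote{Related results and the origins of our techniques are discussed in Remarks \ref{rem:lit} and \ref{rem:tech} in the Appendix.}

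This leaves a basic question. When all agents have good but different models, how much of the data in the network can each of them use, by any method?

\subsection{Contributions}
We answer this question for least squares with identically distributed data. Every agent that relays information adds its own approximation error to the risk. We show that the loss can be kept to this sum, and that no procedure can avoid it. The independence from topology found in \cite{RRR} therefore rests on the common parameterisation, and it is not restored by more local samples or more communication.

\begin{itemize}
\item \textbf{Minimax Risk on Every Graph}: For arbitrary sample sizes and approximation errors, the minimax risk is given up to universal constants by a shortest path formula (Theorem \ref{thm:refined}). All source exponents $r\in(0,1]$ and capacity exponents $\gamma\in[0,1]$ are covered.
\item \textbf{Number of Random Features and Shared Inputs}: Suppose the target lies in the unit ball of every agent's space. On graphs of bounded degree, using data $R$ hops away multiplies by $R$, up to a logarithm, both the number of features and the number of shared inputs that are needed (Theorem \ref{thm:basic}).
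\item \textbf{An Optimal Algorithm for Private Models}: The upper bounds are attained by a gossip scheme built from single-pass Stochastic Gradient Descent (Theorem \ref{thm:terms}). Agents need know nothing about one another's features, and one labelled sample per agent is enough.
\end{itemize}

Section \ref{sec:setup} describes the model and the algorithm, Section \ref{sec:main} states the results and Section \ref{sec:sketch} explains the arguments. Complete proofs are in the Appendix.

\section{Setup}\label{sec:setup}
We describe what agents observe in Section \ref{sec:model}, private Random Features in Section \ref{sec:rf} and the algorithm in Section \ref{sec:alg}.

\subsection{Decentralised Regression with Private Feature Maps}\label{sec:model}
Let $G=(V,E)$ be a connected graph with $n\ge2$ agents, diameter $D$ and maximal degree $\Delta$. Write $B_v(R)$ for the agents within $R$ hops of $v$. Let $\rho$ be a distribution on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. The excess squared loss of a predictor $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(X,\rho_X)$.

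Agent $w$ has a feature map $\phi_w:X\to H_w$ into a separable Hilbert space, and perceives an input $x$ only through $\phi_w(x)$. No relation between the maps of different agents is assumed. There are two kinds of data, all drawn independently.

\paragraph{Labelled Samples} Agent $w$ observes $m_w\geq 1$ pairs $(\phi_w(x),y)$ with $(x,y)\sim\rho$.

\paragraph{Unlabelled Inputs} Each unlabelled input $z\sim\rho_X$ is assigned in advance to a clique of $G$, and each member $w$ of the clique observes $\phi_w(z)$. The input is \emph{private} if the clique is a single agent, and is an \emph{anchor} otherwise. Any two agents share at most $q$ anchors. The number of private inputs is not restricted.

\medskip
A \emph{procedure} for agent $v$ fixes a finite list of cliques. It then maps all of the observations in the network to a predictor $\widehat f_v=\widehat F\circ\phi_v$, where $\widehat F$ may be any measurable function. For a given class of problems the minimax risk is
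\[
\Risk_v=\inf_{\text{procedures}}\ \sup_{\text{problems}}\ \E\|\widehat f_v-f_\rho\|_\rho^2 .
\]
Messages and computation are free in this definition. The graph only restricts who may look at the same input, as when nearby sensors record the same event or a hospital shows records to its direct partners. Other sharing rules amount to changing the graph, see Remark \ref{rem:scope}.

\subsection{Private Random Features}\label{sec:rf}
In our main example, agent $w$ has its own kernel $k_w(x,x')=\int\psi_w(x,\tau)\psi_w(x',\tau)\,d\nu_w(\tau)$, where $\nu_w$ is a probability measure. Independently of the data and of the other agents, it draws i.i.d.\ $\tau_1,\dots,\tau_M\sim\nu_w$ and uses
\begin{equation}\label{eq:rf}
\phi_w(x)=M^{-1/2}\big(\psi_w(x,\tau_1),\dots,\psi_w(x,\tau_M)\big).
\end{equation}
Expectations then include these draws.

\subsection{Gossip with Translation}\label{sec:alg}
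The algorithm has a single building block. Given a step size $\eta$ and a stream $(z_i,\widetilde y_i)_{i=1}^Q$, agent $w$ sets $\omega_1=0$, computes
\begin{equation}\label{eq:sgd}
\omega_{i+1}=\omega_i-\eta\big(\langle\omega_i,\phi_w(z_i)\rangle-\widetilde y_i\big)\phi_w(z_i),
\end{equation}
and returns the function $\langle\overline\omega,\phi_w(\cdot)\rangle$ with $\overline\omega=\frac1Q\sum_{i=1}^Q\omega_i$.

\paragraph{Local Step} Fix $\lambda\in(0,1]$ and let $\ell=\lceil 2/(\lambda m_w)\rceil$. For each labelled pair $(x,y)$, agent $w$ forms a group of $\ell$ stream entries. One of them, in a uniformly random position, is $(x,\ell y)$. The others are fresh private inputs with target $0$. The agent runs \eqref{eq:sgd} through the groups, with $Q=\ell m_w$ and $\eta_w=1/(\lambda Q)\le 1/2$, and calls the output $\widehat f_{0,w}$. This uses fewer than $2/\lambda$ private inputs, and none if $m_w\ge2/\lambda$.

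\paragraph{Translation} To import a function $g$ held by a neighbour, agent $w$ asks for its values at $q$ fresh anchors on their edge. It runs \eqref{eq:sgd} on $(z_i,g(z_i))_{i=1}^q$ with $\eta=1/2$. We write $\sT_w g$ for the output, which is linear in $g$.

\paragraph{Gossip} Let $P^{(1)},\dots,P^{(T)}$ be row stochastic matrices whose off-diagonal entries are supported on $E$. For $t=1,\dots,T$, set
\begin{equation}\label{eq:gossip}
\widehat f_{t,v}=\sum_{w\in V}P^{(t)}_{vw}\,\sT^{(t)}_{vw}\widehat f_{t-1,w},
\end{equation}
where $\sT^{(t)}_{vv}$ is the identity and the other $\sT^{(t)}_{vw}$ are independent copies of $\sT_v$.

We mostly use the \emph{tree schedule}. Take a subtree of $G$ with root $v$ and depth $T$, and let $N_w$ count the labelled samples held by $w$ and its descendants. In round $t$, each agent $w$ at depth $T-t$ puts weight $m_w/N_w$ on itself and $N_u/N_w$ on each child $u$. All other agents keep their function. Each edge of the tree is used once.

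\paragraph{Notation} We write $\vee$ and $\wedge$ for maximum and minimum. In discussions, $\simeq$ and $\gtrsim$ hide constants and logarithmic factors. The theorems hide nothing.

\section{Main Results}\label{sec:main}
Section \ref{sec:basic} treats Random Features under basic assumptions. Section \ref{sec:refined} treats general feature maps under source and capacity assumptions. Constants in the assumptions are normalised for readability.

\subsection{Basic Result}\label{sec:basic}
The first assumption is in force throughout.
\begin{assumption}\label{ass:bounded}
We have $\E[y^2\mid x]\le2$ almost surely, and $\|\phi_w(x)\|\le1$ for all $w$ and $x$.
\end{assumption}
The second says that every agent's kernel is well specified.
\begin{assumption}\label{ass:rf}
Each $\phi_w$ is given by \eqref{eq:rf} with $|\psi_w|\le1$. For each $w$ there is $g_w$ with $\int g_w^2\,d\nu_w\le1$ and $f_\rho=\int g_w(\tau)\psi_w(\cdot,\tau)\,d\nu_w(\tau)$, $\rho_X$-almost surely.
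\end{assumption}
Equivalently, $f_\rho$ lies in the unit ball of the Reproducing Kernel Hilbert Space of each $k_w$. Any one agent could thus reach risk of order $(nm)^{-1/2}$ with $M\simeq\sqrt{nm}$ features if it held $nm$ samples.

\begin{theorem}[Basic Case]\label{thm:basic}
Let $m,M,q\ge1$ and $m_w=m$ for all $w$. Consider the problems satisfying Assumptions \ref{ass:bounded} and \ref{ass:rf}, and define
\[
\Phi_v=\min_{R=0,1,2,\dots}\Big\{\frac1{\sqrt{m|B_v(R)|}}+\frac{R+1}{M}+\frac Rq\Big\}.
\]
There is a universal constant $c>0$ such that, for every connected graph and every $v\in V$,
\[
\frac{c}{\Delta\log n}\,\Phi_v\ \le\ \Risk_v\ \le\ 11\,\Phi_v .
\]
The upper bound is attained by the tree schedule on a breadth-first tree of the minimising ball.
\end{theorem}

Each hop brings in more samples and costs $1/M+1/q$. The table gives the consequences for the three topologies discussed in \cite{RRR}, up to logarithms and for $q\ge M$.
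\begin{center}
\begin{tabular}{lcc}
\toprule
Topology & $M$ needed for risk $(nm)^{-1/2}$ & Minimax risk at $M=\sqrt{nm}$\\
\midrule
Expander of bounded degree & $\sqrt{nm}$ & $(nm)^{-1/2}$\\
Square grid & $\sqrt n\,\sqrt{nm}$ & $(n^{1/2}m)^{-1/2}$\\
Cycle & $n\,\sqrt{nm}$ & $(n^{1/3}m)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
With common features and large $m$, all three rows would equal the first \cite{RRR}. With the same number of private features, an agent on a cycle benefits from only $n^{1/3}$ of the others. This holds for every $m$.

\paragraph{Time and Space Complexity} To serve all agents in one run, apply the tree schedule to a breadth-first spanning tree and translate the root's function back down. No information is translated more than $2D$ times. By Theorem \ref{thm:terms} below, $M\simeq q\simeq D\sqrt{nm}$ then gives every agent risk of order $(nm)^{-1/2}$. An agent makes $O(m+\Delta q)$ gradient steps and predictions, each with $M$ features, and needs $O(M)$ working memory. If $m\gtrsim nD^2$, the unlabelled inputs can be obtained by setting aside half of each agent's sample. This is implied by the condition $m\gtrsim n^3/(1-\sigma_2)^4$ of \cite{RRR}, in which $1-\sigma_2$ is the spectral gap.

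\subsection{Refined Result}\label{sec:refined}
We now let the feature maps be arbitrary and deterministic, and allow their quality to vary. Define $S_w\omega=\langle\omega,\phi_w(\cdot)\rangle\in L^2(X,\rho_X)$, the integral operator $L_w=S_wS_w^\star$, and the effective dimension $\cN_w(\lambda)=\trace(L_w(L_w+\lambda I)^{-1})$.

\begin{assumption}\label{ass:source}
Fix $r\in(0,1]$, $\gamma\in[0,1]$ and $\epsilon_w\in[0,1]$ for $w\in V$. For each $w$ we have $\cN_w(\lambda)\le2\lambda^{-\gamma}$ for all $\lambda>0$, and there is $g_w$ with $\|g_w\|_\rho\le1$ and $\|f_\rho-L_w^rg_w\|_\rho^2\le\epsilon_w$.
\end{assumption}
When $\epsilon_w=0$ these are the usual capacity and source conditions, for which the benchmark rate with $N$ samples is $N^{-2r/(2r+\gamma)}$ \cite{CDV}. The number $\epsilon_w$ is the approximation error of agent $w$. We use it as a length, and count the samples within a given distance:
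\[
\dist(v,u)=\min_{\text{paths from $v$ to $u$}}\ \sum_{w\text{ on the path}}\epsilon_w,
\qquad
N_v(\delta)=\sum_{u:\ \dist(v,u)\le\delta}m_u .
\]
Both ends of a path are included, so $\dist(v,v)=\epsilon_v$.

\begin{theorem}[Refined]\label{thm:refined}
Consider the problems satisfying Assumptions \ref{ass:bounded} and \ref{ass:source}, and define
\[
\Psi_v=\min_{\delta\ge\epsilon_v}\Big\{\delta+N_v(\delta)^{-\frac{2r}{2r+\gamma}}\Big\}.
\]
For every connected graph, all $r,\gamma,(\epsilon_w),(m_w)$ and every $v\in V$,
\[
\frac{\Psi_v}{20000}\ \le\ \Risk_v\ \le\ 30\,\Psi_v .
\]
The lower bound holds for every $q$. The upper bound holds for $q\ge(n/\Psi_v)^{1\vee\frac1{2r}}$ and is attained by the tree schedule on a shortest path tree.
\end{theorem}

Up to a factor of two, $\Psi_v$ is the smallest $\delta$ such that the samples within distance $\delta$ of $v$ would give a single machine risk $\delta$. The graph enters only through this distance. In particular, many parallel routes are worth no more than the best one, and a poor model at a cut vertex screens off everything behind it. If all $\epsilon_w$ vanish, every agent attains the pooled rate, whatever the kernels are.

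The upper bound needs no condition on the local sample sizes. It includes the non-attainable range $r<1/2$ and the range $r+\gamma\le1$, neither of which is covered in \cite{RRR}. On the other hand, it uses unlabelled inputs and holds in expectation rather than with high probability.

Both upper bounds come from one inequality, valid for any schedule. For $\lambda>0$ let
\[
\cA_w(\lambda)=\min_{\omega\in H_w}\big\{\|S_w\omega-f_\rho\|_\rho^2+\lambda\|\omega\|^2\big\},
\qquad
\cB_w(\lambda)=\|\lambda(L_w+\lambda I)^{-1}f_\rho\|_\rho^2 .
\]
Give a path $\bw=(w_0,\dots,w_T)$ with $w_T=v$ the weight $P_\bw=\prod_{t=1}^TP^{(t)}_{w_tw_{t-1}}$. Let $\pi_u$ be the total weight of the paths with $w_0=u$.

\begin{theorem}[Error Terms]\label{thm:terms}
Under Assumption \ref{ass:bounded}, for fixed feature maps, the iterates \eqref{eq:gossip} satisfy
\begin{align*}
\E\|\widehat f_{T,v}-f_\rho\|_\rho^2\le{}&
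\underbrace{\sum_{u\in V}\Big\{4\pi_u\cB_u(\lambda)+\pi_u^2\Big(\frac{6\cN_u(\lambda)}{m_u}+2\eta_u\cA_u(\lambda)\Big)\Big\}}_{\text{Statistical Error}}\\
&+\underbrace{2\sum_{\bw}P_\bw\sum_{t:\,w_t\ne w_{t-1}}\cA_{w_t}(1/q)}_{\text{Network Error}} .
\end{align*}
\end{theorem}
For the tree schedule, $\pi_u$ is proportional to $m_u$ on the tree, and the only path from $u$ with positive weight follows the tree. The theorem also covers ordinary gossip with a fixed symmetric matrix, run for $T\simeq(1-\sigma_2)^{-1}$ rounds. The resulting bound has $T$ in place of the diameter.

\section{Error Decomposition and Proof Sketch}\label{sec:sketch}
Sections \ref{sec:sk1} and \ref{sec:sk2} outline the upper bound, and Sections \ref{sec:sk3} and \ref{sec:sk4} the lower bounds.

\subsection{Error Decomposition}\label{sec:sk1}
Let $\sT_\bw=\sT^{(T)}_{w_Tw_{T-1}}\cdots\sT^{(1)}_{w_1w_0}$ and $\overline f_u=\E\widehat f_{0,u}$. Translation is linear and the weights $P_\bw$ sum to one, so
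\begin{equation}\label{eq:decomp}
\widehat f_{T,v}-f_\rho=\sum_\bw P_\bw\big(\sT_\bw\overline f_{w_0}-f_\rho\big)
+\sum_{u\in V}\ \sum_{\bw:\,w_0=u}P_\bw\sT_\bw\big(\widehat f_{0,u}-\overline f_u\big).
\end{equation}
The local step is tuned to the pooled sample size. A single $\widehat f_{0,u}$ may therefore be very noisy, but its bias is small and its noise averages out in the second sum.

\subsection{Network Error}\label{sec:sk2}
The difficulty is that $\sT_\bw$ is a long product of random operators. An oracle inequality with leading constant above one would give errors growing exponentially along the path. The triangle inequality would give quadratic growth. We instead use
\begin{equation}\label{eq:hop}
\E\|\sT_wg-f_\rho\|_\rho^2\le\|g-f_\rho\|_\rho^2+2\cA_w(1/q),
\qquad
\E\|\sT_wg\|_\rho^2\le\|g\|_\rho^2 .
\end{equation}
These hold for every $g$, even one that agent $w$ cannot approximate. Squared errors therefore add along a path, and noise is never amplified.

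\subsection{Lower Bound: Approximation Errors}\label{sec:sk3}
Let an input carry a random sign $\xi$ and a uniform position $U\in(0,\delta)$, and let the target be $a\xi$ with $a^2\simeq\delta$. Give agent $w$ the interval $I_w$ of length $\epsilon_w$ that ends at $\dist(v,w)$. Its two features are
\[
\xi\,\mathbf 1\{U\text{ is left of }I_w\}\qquad\text{and}\qquad\theta\,\xi\,\mathbf 1\{U\text{ is right of }I_w\},
\]
where $\theta$ is an unknown sign. The agent is blind when $U\in I_w$, which costs approximation error at most $a^2\epsilon_w/\delta$.

Intervals of neighbours meet, so no anchor activates the first feature of one agent and the second feature of its neighbour. Anchors thus carry no information on $\theta$. Agents beyond distance $\delta$ have only the first feature, so their labels carry none either. Agent $v$ has only the second feature, and must learn $\theta$ from the labels within distance $\delta$. Many copies of this construction give the lower bound for $r=1/2$. A multiscale version handles all $r$.

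\subsection{Lower Bound: Random Features and Anchors}\label{sec:sk4}
Under Assumption \ref{ass:rf} no kernel has a blind spot, so blindness has to come from sampling. We make the part of the signal that passes from one feature to the other visible only through rare Random Features, or only on rare inputs. Information on $\theta$ must then percolate across a band of agents of width about $\log n$. We keep this percolation subcritical.

\section{Conclusion}
Without a common parameterisation, approximation errors act as distances in the network, and they determine how much data each agent can use. Exchanging predictions along shortest paths is minimax optimal.

Some questions remain. The bounds in Theorem \ref{thm:basic} differ by a factor of order $\Delta\log n$, and our tuning uses the problem parameters. The growth of the lower bounds with distance uses different kernels at different agents, so structural relations between kernels may reduce the loss. It would also be of interest to let the input distribution vary across the network.

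\appendix

\section{Remarks}

\begin{remark}[Previous Literature]\label{rem:lit}
The works \cite{Predd,Forero,Koppel,Yang,AK} analyse particular algorithms that couple agents through predictions. We know of no earlier characterisation of the minimax risk for private models on a graph. Zhao, Hu and Risteski \cite{ZHR} study translation along a graph of language pairs in an encoder--decoder model, and their upper bounds worsen with the length of the paths. In networked information aggregation \cite{KRR,Pal}, agents see different features of the \emph{same} labelled examples and pass predictions on, so that depth helps. Here the labelled examples are different and each agent must predict alone.
\end{remark}

\begin{remark}[Techniques]\label{rem:tech}
Lemma \ref{lem:energy} adapts the $H^\infty$ bound for the least mean squares recursion \cite{HSK}, see also \cite{CLW}, to a misspecified target. Rescaling labels and padding with zeros comes from \cite{CY} and was used for distributed ridge regression in \cite{CLZ}. The variance calculation in Lemma \ref{lem:local} follows the usual analysis of averaged Stochastic Gradient Descent \cite{DB,Jain}. Lemma \ref{lem:cut} combines Assouad's method \cite{Tsybakov} with a flip of signs on percolation clusters, in the spirit of information percolation \cite{AB,PW}.
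\end{remark}

\begin{remark}[Scope of the Model]\label{rem:scope}
If an input may be shown to any set of agents that are pairwise within $h$ hops, the theorems apply with $G$ replaced by its $h$-th power. Public unlabelled data correspond to the complete graph. In our hard instances the feature maps and their random draws may be announced to everybody, and only $\rho$ is unknown. The lower bounds involving $M$ and $(\epsilon_w)$ hold with arbitrarily many anchors. The term $R/q$ concerns anchors drawn from $\rho_X$, and we do not claim it for actively selected ones.
\end{remark}

\section{Analysis Setup}
When one agent is considered we drop its index. We write $f=f_\rho$, $\phi_i=\phi(z_i)$ and $C=S^\star S=\E[\phi(z)\otimes\phi(z)]$. The operators $C$ and $L$ have the same non-zero eigenvalues, and their trace is at most one. Solving the ridge problem gives the first of the relations
\begin{equation}\label{eq:basicfacts}
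\cA(\lambda)=\langle f,\lambda(L+\lambda I)^{-1}f\rangle_\rho,\qquad \cB(\lambda)\le\cA(\lambda),\qquad\cN(\lambda)\le1/\lambda,
\end{equation}
and the other two follow by spectral calculus.

\begin{lemma}[Energy Inequality]\label{lem:energy}
Let $g,h\in L^2(X,\rho_X)$ and $\eta\le1/2$. Run \eqref{eq:sgd} with i.i.d.\ $z_i\sim\rho_X$ and $\widetilde y_i=g(z_i)$. Then for every $\omega\in H$,
\[
\frac1Q\sum_{i=1}^Q\E\|S\omega_i-h\|_\rho^2\le\|g-h\|_\rho^2+2\|S\omega-h\|_\rho^2+\frac{\|\omega\|^2}{\eta Q}.
\]
\end{lemma}
\begin{proof}
Let $p,a,b,c$ be the values at $z_i$ of $S\omega_i,g,h,S\omega$. Since $\|\phi_i\|\le1$,
\[
\|\omega_{i+1}-\omega\|^2\le\|\omega_i-\omega\|^2-2\eta(p-a)(p-c)+\eta^2(p-a)^2 .
\]
Moreover,
\begin{align*}
2(p-a)(p-c)&=(p-a)^2+(p-b)^2-(a-b)^2+2(p-a)(b-c)\\
&\ge\tfrac12(p-a)^2+(p-b)^2-(a-b)^2-2(b-c)^2 .
\end{align*}
As $\eta\le1/2$, these combine to
\[
(p-b)^2\le(a-b)^2+2(b-c)^2+\eta^{-1}\big(\|\omega_i-\omega\|^2-\|\omega_{i+1}-\omega\|^2\big).
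\]
Sum over $i$ and take expectations, using that $z_i$ is independent of $\omega_i$.
\end{proof}

\section{Statistical Error}

\begin{lemma}[Local Step]\label{lem:local}
The output $\widehat f_0$ of the local step and its mean $\overline f$ satisfy
\[
\|\overline f-f\|_\rho^2\le4\cB(\lambda),\qquad
\E\|\widehat f_0-\overline f\|_\rho^2\le\frac{6\cN(\lambda)}m+2\eta\cA(\lambda).
\]
\end{lemma}
\begin{proof}
\emph{Reduction to independent noise.} The inputs $z=(z_i)$ of the stream are i.i.d.\ and independent of the positions of the labelled points. Given $z$, the groups are independent, and $\widetilde y_i$ has mean $f(z_i)$ and second moment at most $2\ell$. Also $\widetilde y_i\widetilde y_{i'}=0$ for distinct entries of one group. Hence the vector with entries $e_i=\widetilde y_i-f(z_i)$ is conditionally centred, with covariance matrix at most $2\ell I$.

Given $z$, the output is linear in the targets. Write $\widehat f_0=f'+f''$, where $f'$ has targets $f(z_i)$ and $f''$ has targets $e_i$. Then $\overline f=\E f'$ and
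\[
\E\|\widehat f_0-\overline f\|_\rho^2=\E\|f'-\overline f\|_\rho^2+\E\|f''\|_\rho^2 .
\]
Now $\|f''\|_\rho^2$ is a positive semidefinite quadratic form in $e$ with coefficients determined by $z$. To bound its mean we may therefore replace the $e_i$ by i.i.d.\ centred Gaussians of variance $2\ell$, independent of $z$. Both $f'$ and $f''$ then come from i.i.d.\ streams.

\emph{Bias.} With targets $f(z_i)$, induction gives $\E S\omega_i=f-(I-\eta L)^{i-1}f$. For $s\in[0,1]$, using $\eta Q=1/\lambda$,
\[
0\le\frac1Q\sum_{i=0}^{Q-1}(1-\eta s)^i\le1\wedge\frac\lambda s\le\frac{2\lambda}{s+\lambda}.
\]
This proves the first claim.

\emph{Variance.} For an i.i.d.\ stream, let $\zeta_i$ be $(\widetilde y_i-\langle\omega_i,\phi_i\rangle)\phi_i$ minus its conditional mean given the past. Then $\omega_{i+1}-\E\omega_{i+1}=(I-\eta C)(\omega_i-\E\omega_i)+\eta\zeta_i$, and so
\[
\overline\omega-\E\overline\omega=\frac1Q\sum_{i=1}^{Q-1}\Gamma_i\zeta_i,\qquad\Gamma_i=\eta\sum_{k=0}^{Q-i-1}(I-\eta C)^k .
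\]
On an eigenvector of $C$ with eigenvalue $s$, the operator $\Gamma_i$ is at most $1/(s\vee\lambda)$. Therefore $\|\Gamma_i^2C\|\le1/\lambda$ and $\trace(\Gamma_i^2C^2)\le2\cN(\lambda)$. Since the $\zeta_i$ are martingale differences,
\begin{equation}\label{eq:var}
\E\|S(\overline\omega-\E\overline\omega)\|_\rho^2\le\frac1{Q^2}\sum_{i=1}^{Q-1}\E\Big[(\widetilde y_i-\langle\omega_i,\phi_i\rangle)^2\,\langle\phi_i,\Gamma_i^2C\phi_i\rangle\Big].
\end{equation}
For $f'$, the right side is at most $(\lambda Q^2)^{-1}\sum_i\E\|S\omega_i-f\|_\rho^2$. By Lemma \ref{lem:energy} with $g=h=f$, this is at most $2\eta\cA(\lambda)$.

For $f''$, we claim that $\Sigma_i=\E[\omega_i\otimes\omega_i]\preceq2\ell\eta I$. This holds for $i=1$. If it holds for $i$, then
\[
\Sigma_{i+1}=\E\big[(I-\eta\phi_i\otimes\phi_i)\Sigma_i(I-\eta\phi_i\otimes\phi_i)\big]+2\ell\eta^2C\preceq2\ell\eta(I-\eta C)+2\ell\eta^2C=2\ell\eta I .
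\]
Thus $\E[(e_i-\langle\omega_i,\phi_i\rangle)^2\mid z_i]\le2\ell(1+\eta)\le3\ell$. Now \eqref{eq:var} gives $\E\|f''\|_\rho^2\le6\ell\cN(\lambda)/Q=6\cN(\lambda)/m$.
\end{proof}

\section{Network Error}

\begin{proof}[Proof of Theorem \ref{thm:terms}]
Apply Lemma \ref{lem:energy} with $\eta=1/2$ and $Q=q$, together with convexity of the squared norm. Taking $h=f$ and optimising over $\omega$ gives the first inequality in \eqref{eq:hop}. Taking $h=0$ and $\omega=0$ gives the second.

The factors of $\sT_\bw$ are independent of one another and of the local steps. We can therefore apply \eqref{eq:hop} to one factor at a time. For a path with $w_0=u$ this yields
\begin{align*}
\E\|\sT_\bw\overline f_u-f\|_\rho^2&\le\|\overline f_u-f\|_\rho^2+2\sum_{t:\,w_t\neq w_{t-1}}\cA_{w_t}(1/q),\\
\E\|\sT_\bw(\widehat f_{0,u}-\overline f_u)\|_\rho^2&\le\E\|\widehat f_{0,u}-\overline f_u\|_\rho^2 .
\end{align*}
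Given all of the anchors, the first sum in \eqref{eq:decomp} is deterministic, while the $n$ terms indexed by $u$ are independent and centred. Their mean squared norms therefore add. By convexity,
\[
\E\|\widehat f_{T,v}-f\|_\rho^2\le\sum_\bw P_\bw\E\|\sT_\bw\overline f_{w_0}-f\|_\rho^2+\sum_{u\in V}\pi_u\sum_{\bw:\,w_0=u}P_\bw\E\|\sT_\bw(\widehat f_{0,u}-\overline f_u)\|_\rho^2 .
\]
Insert the two bounds above and then Lemma \ref{lem:local}.
\end{proof}

\section{Lower Bounds}
Section \ref{app:slice} gives a general construction. Section \ref{app:eps} applies it to approximation errors, and Section \ref{app:perc} to Random Features and anchors. The agent $v$ is fixed throughout.

\subsection{Slice Models}\label{app:slice}
A \emph{slice model} has the following ingredients.
\begin{enumerate}
\item A number $d$ of \emph{blocks}, a finite set $\mathcal S$ of \emph{slices}, and a random array $\xi=(\xi_{j,s})_{j\le d,\,s\in\mathcal S}$ whose law is unchanged when any one entry is negated.
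\item An odd function $\chi$ and a number $a>0$ such that $f_j=\chi(\sum_s\xi_{j,s})$ satisfies $\E f_j^2=a^2/d$ for each $j$, and $|\sum_jf_j|\le1$. The response $y$ is $\sum_jf_j$ plus independent standard Gaussian noise.
\item For each agent a partition $\mathcal S=\Far_w\cup\Mid_w\cup\Near_w$, with $\Far_v=\emptyset$.
\end{enumerate}
The unknown parameter $\theta$ consists of a sign $\theta_j$ for each block, and a sign $\theta_{j,s,w}$ for each block $j$, agent $w$ and slice $s\in\Mid_w$. Define
\[
x^w_{j,s}=\sigma^w_{j,s}\,\xi_{j,s},\qquad
\sigma^w_{j,s}=\begin{cases}1&s\in\Far_w,\\ \theta_{j,s,w}&s\in\Mid_w,\\ \theta_j&s\in\Near_w.\end{cases}
\]
The input is $x=(x^w)_{w\in V}$, and $X$ is the set of inputs that can occur under some $\theta$. Each $\theta$ defines a distribution of $(x,y)$ with regression function $f=\sum_jf_j$ and $\E[y^2\mid x]\le2$. Under each $\theta$, every $x^w$ has the law of $\xi$.

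Finally, each agent has a set of blocks $\cJ_w$. Agent $w$ \emph{sees} the entry $(j,s)$ unless $s\in\Mid_w$ and $j\notin\cJ_w$. Its feature vector $\phi_w(x)$ is a function of those entries of $x^w$ that it sees. The sets $\cJ_w$ and maps $\phi_w$ do not depend on $\theta$. They may be random, independently of the data. Let $V_0$ be a deterministic set of agents such that every $w\notin V_0$ sees only slices in $\Far_w$, and put $N_0=\sum_{w\in V_0}m_w$.

Fix a procedure. Call an edge \emph{$(j,s)$-open} if both of its ends see $(j,s)$ and they share an anchor with $\xi_{j,s}\ne0$. Let $O_{j,s}$ be the set of agents reachable by $(j,s)$-open paths, possibly of length zero, from
\[
\{v\}\cup\{w:s\in\Near_w\}.
\]
Block $j$ is \emph{cut} if, for every $s$, the set $O_{j,s}$ contains no agent $w$ with $s\in\Far_w$. This event does not involve $\theta$.

\begin{lemma}[Cut Blocks]\label{lem:cut}
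Suppose that each block is cut with probability at least $1/2$ and that $N_0a^2\le d/4$. Then for some $\theta$ the procedure has risk at least $a^2/4$.
\end{lemma}
\begin{proof}
Let $Z$ collect the feature maps, the sets $\cJ_w$, any internal randomness of the procedure, and the arrays $(|\xi_{j,s}|)$ of all unlabelled inputs. Its law does not depend on $\theta$, and it determines the sets $O_{j,s}$. Given $Z$, the non-zero entries of the unlabelled inputs have independent uniform signs.

Condition on $Z$ and let $j$ be a cut block. Obtain $\theta'$ from $\theta$ by negating $\theta_j$ and those $\theta_{j,s,w}$ with $w\in O_{j,s}$. The map $\theta\mapsto\theta'$ is an involution. Because the block is cut, it negates $\sigma^w_{j,s}$ exactly when $w\in O_{j,s}$. It leaves the other blocks alone. We compare the observations under $\theta$ and $\theta'$.

\emph{Unlabelled inputs.} Take one such input and a slice $s$ with $\xi_{j,s}\ne0$. The members of its clique who see $(j,s)$ are pairwise joined by open edges. So either all of them or none of them lie in $O_{j,s}$. Negate $\xi_{j,s}$ in the first case. Doing this for each $s$ preserves the conditional law of $\xi$, and turns the observations under $\theta$ into those under $\theta'$. The two laws are thus equal.

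\emph{Labelled samples.} If $w\notin V_0$, then $(\phi_w(x),y)$ is the same function of $\xi$ and the noise under both parameters. If $w\in V_0$, reveal all of $x^w$, whose law is the same under both. Given $x^w$, the response is Gaussian with unit variance. The two means differ only in the term of block $j$, and each version of that term has second moment $a^2/d$. One sample therefore contributes at most $2a^2/d$ to the Kullback--Leibler divergence.

The total divergence is at most $2N_0a^2/d\le1/2$. By Pinsker's inequality, the two conditional laws of the observations are within $1/2$ in total variation.

\emph{Loss.} We view the predictor as a function of $x^v$, and work in $L^2$ of the law of $\xi$. We may assume that it is square integrable. The target is $\sum_jf_j^\theta$, where $f^\theta_j=\chi(\sum_s\sigma^v_{j,s}x^v_{j,s})$. Let $\Pi_j$ project onto the functions that are odd under negation of block $j$ and even under negation of each other block. These subspaces are mutually orthogonal and the $j$-th contains $f_j^\theta$. Hence
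\[
\|\widehat f_v-f\|_\rho^2\ge\sum_{j=1}^d\|\Pi_j\widehat f_v-f_j^\theta\|^2 .
\]
Since $v\in O_{j,s}$ for all $s$, we have $f_j^{\theta'}=-f_j^\theta$, and so
\[
\|\Pi_j\widehat f_v-f_j^\theta\|^2+\|\Pi_j\widehat f_v-f_j^{\theta'}\|^2\ge2a^2/d .
\]
Integrate this against the minimum of the two conditional laws, which has mass at least $1/2$. The conditional means of the $j$-th term under $\theta$ and $\theta'$ thus sum to at least $a^2/d$. Their average over uniform $\theta$ is at least $a^2/(2d)$ whenever block $j$ is cut. Take the expectation over $Z$ and sum over $j$.
\end{proof}

\subsection{Approximation Errors}\label{app:eps}

\begin{lemma}\label{lem:eps}
In the setting of Theorem \ref{thm:refined}, let $\delta\in(0,1]$ satisfy $N_v(\delta)\le\delta^{-(2r+\gamma)/(2r)}$. Then $\Risk_v\ge10^{-4}\delta$ for every $q$.
\end{lemma}
\begin{proof}
Put $\lambda_0=\delta^{1/(2r)}$, $d=\lfloor\lambda_0^{-\gamma}\rfloor\geq1$ and $a^2=\delta/2500$. Then $d\lambda_0\le1$ and $N_v(\delta)\le2d/\delta$.

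\emph{A bounded substitute for white noise.} Let $I$ range over the intervals $[2^{-k-1},2^{-k})$, $k\ge1$, and their reflections about $1/2$. Draw independent uniform signs $e_I$ and uniform points $U_I\in I$. For $A\subseteq(0,1)$ set
\[
\mu(A)=\sum_I\sqrt{|I|}\;e_I\,\mathbf 1\{U_I\in A\},
\]
where $|\cdot|$ is Lebesgue measure. Then $\E[\mu(A)\mu(A')]=|A\cap A'|$. Moreover,
\begin{equation}\label{eq:mu}
|\mu(A)|\le5\sqrt{|A|}\qquad\text{if $A$ is an interval with an endpoint at $0$ or $1$.}
\end{equation}
Indeed, if $|A|\le1/2$, then $A$ meets at most one $I$ of each length, and only lengths at most $|A|$. This gives $|\mu(A)|\le\sqrt{|A|}/(1-2^{-1/2})$. If $|A|>1/2$, use $\sum_I\sqrt{|I|}=1/(1-2^{-1/2})<5/\sqrt2$.

\emph{The slice model.} Let
\[
\alpha_w=1\wedge\frac{\dist(v,w)-\epsilon_w}{\delta},\qquad\beta_w=1\wedge\frac{\dist(v,w)}\delta .
\]
The slices are the open intervals into which all of these points divide $(0,1)$. Identifying a set of slices with its union up to a null set, let $\Far_w=(0,\alpha_w)$, $\Mid_w=(\alpha_w,\beta_w)$ and $\Near_w=(\beta_w,1)$. Note that $\alpha_v=0$. Take $\cJ_w=\emptyset$.

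Draw a uniform block $\mathsf j$ independently of $\mu$, and put $\xi_{j,s}=\mathbf 1\{j=\mathsf j\}\mu(s)$. Given $\mathsf j$ and the $U_I$, different slices involve disjoint sets of signs, so $\xi$ has the required symmetry. With $\chi(t)=at$ we get $f=a\mu((0,1))$, $\E f_j^2=a^2/d$ and $|f|\le5a\le1$.

For each block $j$ and each non-empty $A\in\{\Far_w,\Near_w\}$, give $\phi_w$ the coordinate
\[
\sqrt{\frac{d\lambda_0}{50|A|}}\ \sum_{s\in A}x^w_{j,s}.
\]
If both sets are empty, let $\phi_w=0$.

\emph{The assumptions hold.} The sum in the last display equals $\pm\mathbf 1\{j=\mathsf j\}\mu(A)$. So at most two coordinates are non-zero, and \eqref{eq:mu} gives $\|\phi_w\|^2\le d\lambda_0\le1$. The coordinates are orthogonal in $L^2(X,\rho_X)$ and each has squared norm $\lambda_0/50$. Hence $L_w$ is $\lambda_0/50$ times a projection of rank at most $2d$, and
\[
\cN_w(\lambda)\le2d\,(1\wedge\lambda_0/\lambda)\le2d(\lambda_0/\lambda)^\gamma\le2\lambda^{-\gamma}.
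\]
The function $h_w=a\mu(\Far_w\cup\Near_w)$ lies in the range of this projection. Thus $h_w=L_w^rg_w$ with $\|g_w\|_\rho^2\le a^2(50/\lambda_0)^{2r}\le1$. Finally, $\|f-h_w\|_\rho^2=a^2(\beta_w-\alpha_w)\le\epsilon_w$.

\emph{Every block is cut.} For neighbours $w,w'$ we have $\dist(v,w')\le\dist(v,w)+\epsilon_{w'}$. Therefore $\alpha_{w'}\le\beta_w$, that is, $\Near_w\cap\Far_{w'}=\emptyset$. No agent sees its middle slices. It follows that $s$ is near for both ends of a $(j,s)$-open edge, or far for both. If $s\in\Mid_v$, no such edge touches $v$. So every block is cut with certainty.

We may take $V_0=\{w:\beta_w<1\}$, for which $N_0a^2\le N_v(\delta)a^2\le d/4$. Lemma \ref{lem:cut} gives risk at least $a^2/4=10^{-4}\delta$.
\end{proof}

\subsection{Random Features and Anchors}\label{app:perc}

\begin{lemma}\label{lem:perc}
In the setting of Theorem \ref{thm:basic}, let $k_0=\lceil\log_2n\rceil+1$. For every integer $R\ge0$ and each $K\in\{M,q\}$,
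\[
\Risk_v\ge\frac1{320}\min\Big\{\frac1{\sqrt{m|B_v(R)|}},\ \frac{R+1}{4\Delta k_0K}\Big\}.
\]
\end{lemma}
\begin{proof}
\emph{Bands.} If $R+1\ge k_0$, let $k=k_0$ and $J=\lfloor(R+1)/k\rfloor$. Otherwise let $k=J=1$. Let $h(w)$ be the number of hops from $v$ to $w$, and place $w$ in band $b(w)=\lfloor h(w)/k\rfloor+1$. Take $\mathcal S=\{1,\dots,J\}$. A slice $s$ is far, middle or near for $w$ according as $s<b(w)$, $s=b(w)$ or $s>b(w)$. We may take $V_0=\{w:b(w)\le J\}$. In both cases
\[
V_0\subseteq B_v(R),\qquad|V_0|\,2^{-k}\le\tfrac12,\qquad J\ge\frac{R+1}{2k_0}.
\]
Set
\[
d=\Big\lceil\sqrt{m|B_v(R)|}\ \vee\ \frac{2\Delta K}J\Big\rceil,
\]
so that $N_0\le d^2$. For each choice of $K$ we construct a slice model that satisfies Assumption \ref{ass:rf}, has $1/(40d)\le a^2\le1/(4d)$, and has each block cut with probability at least $1/2$. Lemma \ref{lem:cut} then gives $\Risk_v\ge1/(160d)$, which implies the claim.

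\emph{Crossings.} Suppose that block $j$ is not cut. Then for some $s$, a $(j,s)$-open path leads from $\{h\le(s-1)k\}$ to $\{h\ge sk\}$. Take a shortest such path $w_0,w_1,\dots$. It has at least $k$ edges and its vertices are distinct. The vertices $w_0,\dots,w_{k-1}$ lie in band $s$, and no $(j,s)$-open edge joins two non-consecutive vertices. Call $(w_0,\dots,w_k)$ a \emph{crossing}.

There are at most $|V_0|\Delta^k$ candidate sequences, and each determines $s=b(w_0)$. It therefore suffices to show that a given candidate is a crossing with probability at most $(2\Delta)^{-k}$.

Below, for a fixed agent $w$, we write $\mathsf f_j,\mathsf m_j,\mathsf n_j$ for the sums of $x^w_{j,s}$ over $\Far_w,\Mid_w,\Near_w$. As $\Mid_w$ has at most one element, there are signs $e_j,e_j'$, determined by $\theta$ and $w$, with
\begin{equation}\label{eq:signs}
\sum_s\xi_{j,s}=\mathsf f_j+e_j\mathsf m_j+e_j'\mathsf n_j .
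\end{equation}

\emph{The case $K=q$.} Let $\xi$ have a single non-zero entry, which is a uniform sign at a uniform location. Take $\chi(t)=at$ with $a^2=1/(4d)$, and let all agents see all entries. The vector $\Lambda_w(x)=(\mathsf f_j,\mathsf m_j,\mathsf n_j)_{j\le d}$ has a single non-zero coordinate, equal to $\pm1$. By \eqref{eq:signs}, $f=\langle c_w,\Lambda_w\rangle$ for some $c_w\in\{\pm a\}^{3d}$. Let $\nu_w$ be uniform on $\{\pm1\}^{3d}$, and put
\[
\psi_w(x,\tau)=\langle\tau,\Lambda_w(x)\rangle,\qquad g_w(\tau)=\langle\tau,c_w\rangle .
\]
Then $|\psi_w|=1$, $\int g_w\psi_w\,d\nu_w=f$ and $\int g_w^2\,d\nu_w=3da^2\le1$.

The $k$ edges of a crossing are opened by $k$ different anchors. Indeed, an anchor that opened two of them would also open an edge between two non-consecutive vertices. There are at most $q^k$ ways to choose these anchors, and each has $\xi_{j,s}\neq0$ independently with probability $1/(dJ)$. A candidate is thus a crossing with probability at most $(q/(dJ))^k\le(2\Delta)^{-k}$.

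\emph{The case $K=M$.} Let the $\xi_{j,s}$ be independent and uniform on $\{\pm J^{-1/2}\}$, and take $\chi(t)=\sin(t)/(4d)$. Then $|f|\le1$, and
\[
\E\sin^2\Big(\sum_s\xi_{j,s}\Big)=\frac{1-\cos^J(2/\sqrt J)}2\in[2/5,1].
\]
For $J=1$ this is immediate, and for $J\ge2$ it follows from $0\le\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$. Hence $1/(40d)\le a^2\le1/(16d)$.

Under $\nu_w$, the feature $\psi_w(\cdot,\tau)$ is chosen from the following list, where $j\le d$ and $e,e'\in\{\pm1\}$:
\begin{itemize}
\item each of the $2d$ \emph{common} features $\sin(\mathsf f_j+e'\mathsf n_j)$, with probability $1/(4d)$;
\item each of the $4d$ \emph{rare} features $\sqrt J\,[\sin(\mathsf f_j+e\,\mathsf m_j+e'\mathsf n_j)-\sin(\mathsf f_j+e'\mathsf n_j)]$, with probability $1/(8dJ)$;
\item the zero function, with the remaining probability.
\end{itemize}
All of them are bounded by one, because $|\mathsf m_j|\le J^{-1/2}$. By \eqref{eq:signs}, $f$ is a sum of $d$ common features with coefficient $1/(4d)$ and $d$ rare features with coefficient $1/(4d\sqrt J)$. Let $g_w$ be the coefficient divided by the probability. Then $\int g_w\psi_w\,d\nu_w=f$ and
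\[
\int g_w^2\,d\nu_w=d\,\frac{4d}{16d^2}+d\,\frac{8dJ}{16d^2J}=\frac34 .
\]

Let $\cJ_w$ be the set of blocks for which $w$ drew a rare feature. Then $\phi_w$ depends only on entries that $w$ sees. For a fixed $j$, the events $\{j\in\cJ_w\}$ are independent across agents, and each has probability at most $M/(2dJ)\le1/(2\Delta)$. In a crossing, $s$ is a middle slice for each of $w_0,\dots,w_{k-1}$, so all $k$ of these events occur. A candidate is thus a crossing with probability at most $(2\Delta)^{-k}$, whatever the number of anchors.
\end{proof}

\section{Final Bounds}

\subsection{Refined Bound (Theorem \ref{thm:refined})}
\begin{proof}
\emph{Upper bound.} For $s\in[0,1]$ and $\lambda\in(0,1]$ we have $\lambda s^r/(s+\lambda)\le\lambda^r$ and $\lambda s^{2r}/(s+\lambda)\le\lambda^{2r\wedge1}$. Split $f=(f-L_w^rg_w)+L_w^rg_w$ and use \eqref{eq:basicfacts} to get
\[
\cB_w(\lambda)\le2\epsilon_w+2\lambda^{2r},\qquad\cA_w(\lambda)\le2\epsilon_w+2\lambda^{2r\wedge1}.
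\]
Since $\eta_w\le1/2$ and $\eta_w\lambda\le1/m_w$, it follows that $2\eta_w\cA_w(\lambda)\le2\epsilon_w+2\lambda^{2r}+4/m_w$.

Let $\delta$ attain the minimum in $\Psi_v$. Put $N=N_v(\delta)$ and $\lambda=N^{-1/(2r+\gamma)}$, so that $1/N\le\lambda^{-\gamma}/N=\lambda^{2r}$. The agents with $\dist(v,u)\le\delta$ form a subtree of a shortest path tree rooted at $v$. Run the tree schedule on it. Then $\pi_u=m_u/N$, and along each path the $\epsilon_w$ sum to at most $\delta$. Theorem \ref{thm:terms} bounds the risk by
\[
(8\delta+8\lambda^{2r})+12\lambda^{2r}+\Big(2\delta+2\lambda^{2r}+\frac4N\Big)+\Big(4\delta+\frac{4n}{q^{2r\wedge1}}\Big)\le14\delta+26\lambda^{2r}+4\Psi_v\le30\Psi_v .
\]

\emph{Lower bound.} Taking $\delta=\epsilon_v$ in the definition shows $\Psi_v\le2$. Now let $\delta=\Psi_v/2\in(0,1]$. If $\delta<\epsilon_v$, then $N_v(\delta)=0$. Otherwise the definition of $\Psi_v$ gives $N_v(\delta)^{-2r/(2r+\gamma)}\ge\Psi_v-\delta=\delta$. In both cases Lemma \ref{lem:eps} applies.
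\end{proof}

\subsection{Basic Case (Theorem \ref{thm:basic})}
\begin{proof}
\emph{Upper bound.} Take $\omega=M^{-1/2}(g_w(\tau_i))_{i\le M}$. Then $\E\|\omega\|^2\le1$. Also $S_w\omega$ is an average of $M$ independent functions with mean $f$ and mean squared norm at most one. Therefore $\E\cA_w(\lambda)\le1/M+\lambda$ for every $\lambda>0$.

Run the tree schedule on a breadth-first tree of $B_v(R)$, with $N=m|B_v(R)|$ and $\lambda=N^{-1/2}$. Apply Theorem \ref{thm:terms} conditionally on the features, and then use \eqref{eq:basicfacts}. The risk is at most
\[
5\Big(\frac1M+\lambda\Big)+\frac6{\lambda N}+2R\Big(\frac1M+\frac1q\Big)\le11\Big(\frac1{\sqrt N}+\frac{R+1}M+\frac Rq\Big).
\]

\emph{Lower bound.} We first show that $\Risk_v\ge1/(4M)$. Let $x$ be uniform on $\{\pm1\}^{2M}$ and $y=f(x)=\frac1{2M}\sum_jx_j$. Let $\psi_w(x,j)=x_j$ with $j$ uniform, and $g_w=1$. A function of $\phi_v(x)$ depends on at most $M$ coordinates, so its squared error is at least $M/(2M)^2$.

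Now let $K=M\wedge q$ and $e(R)=(m|B_v(R)|)^{-1/2}$. Lemma \ref{lem:perc} gives, for every $R\ge0$,
\[
e(R)\wedge\frac{R+1}K\le1280\,\Delta k_0\,\Risk_v .
\]
Let $R^\star$ be the least $R$ with $(R+1)/K\ge e(R)$. At $R=R^\star$ the left side equals $e(R^\star)$. If $R^\star\ge1$, then at $R=R^\star-1$ it equals $R^\star/K$. Consequently
\[
\Phi_v\le e(R^\star)+\frac{2R^\star}K+\frac1M\le(3840\,\Delta k_0+4)\,\Risk_v .
\]
Since $k_0\le3\log_2n$, the lower bound follows.
\end{proof}

\end{document}
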